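\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\B}{\mathbb{B}_4}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hg}{\mathcal{H}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\p}{\mathtt{p}}
\newcommand{\rr}{\mathtt{r}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\smry}{\mathrm{smry}}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\sad}{\sigma_{\mathrm{ad}}}
\newcommand{\dexp}{2^{2^{O(|\varphi|)}}}

\begin{document}

\title{Strongly Adaptive Strategies for rLTL Games:\\ A Short Proof via Proposal Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strongly Adaptive Strategies via Proposal Games}
\institute{}
\maketitle

\begin{abstract}
In a game on a finite graph with a specification in robust Linear Temporal Logic (rLTL), an adaptive strategy secures the best enforceable truth value after every history. A strongly adaptive strategy also keeps open the best opportunities for the opponent to make mistakes. The main theorem of Nayak, Neider, and Zimmermann states that the existence of such a strategy is decidable in doubly-exponential time and that, when one exists, one with doubly-exponential memory can be computed within the same bound.

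We give a short proof of this theorem. Strategies are ranked by their summaries, and we observe that a summary is a minimum over all plays once the lexicographic order is slightly changed. A single choice of moves attains this minimum after all histories at once. Consequently, one construction, an ordinary $\omega$-regular game in which the system proposes every move, serves both to find the optimal summaries and to decide whether they can be achieved together. We rely only on the translation of rLTL into automata, on determinization, and on solving parity games.
\end{abstract}

\section{Introduction}

Reactive synthesis usually treats a specification as either true or false, and the environment as an adversary. A system built in this way has no reason to do better when its environment turns out to be benign. The logic rLTL of Tabuada and Neider~\cite{TN16} gives a meaning to ``doing better'': it has five truth values, which distinguish, for instance, a property that fails finitely often from one that never holds. In an rLTL game, the system (Player~0) wants a large truth value and the environment (Player~1) a small one.

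Nayak, Neider, and Zimmermann~\cite{NNZ22} introduced two kinds of strategies for these games. An \emph{adaptive} strategy enforces the best possible value after every play prefix, and so profits from every bad move of the environment. A \emph{strongly adaptive} strategy is, after every play prefix, also optimal with respect to its \emph{summary}, a record of the improvements that further bad moves can bring. Adaptive strategies always exist, while strongly adaptive ones need not. The main theorem of~\cite{NNZ22} says that the existence of the latter can be decided in doubly-exponential time, and that one with doubly-exponential memory can then be computed in that time.

The argument in~\cite{NNZ22} characterizes optimal summaries by witnesses with three properties and computes them by induction over the summaries. It then cuts the arena into regions, solves an obliging game in each region, and glues the resulting strategies together. We prove the same theorem without witnesses, induction over summaries, regions, or obliging games.

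Our proof rests on one observation. The summary of a strategy is defined as a lexicographic minimum over its ``uncovered'' plays. If proper prefixes are ranked above their extensions instead of below them, it becomes the minimum over \emph{all} its plays. Moreover, a play that is minimal from some prefix remains minimal as it proceeds. So the system can certify all of its summaries simply by proposing a next move at every step: no play that respects its strategy may fall below the claimed summary, and the play that follows all proposals must attain it. This is an ordinary winning condition. We use it first to find out which summaries are achievable, and then to test whether the best ones are achievable together. The price is a second application of determinization, which does not affect the doubly-exponential bounds.

Section~\ref{sec:prelim} collects the classical results we use. Section~\ref{sec:adaptive} recalls the construction of adaptive strategies, and Section~\ref{sec:strong} proves the main theorem. That section also contains a small game on which one lemma of~\cite{NNZ22} fails as stated. No result of~\cite{NNZ22} is assumed here, and the four lemmas we need are proved in the appendix.

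\paragraph*{Related Work.}
All definitions concerning adaptive and strongly adaptive strategies, as well as the statements of both theorems, come from~\cite{NNZ22}, which contains the only earlier treatment of the main theorem that we know. Section~\ref{sec:adaptive} follows their construction, and our Lemma~\ref{lem:history} is essentially their Lemma~1. (We use the numbering of the arXiv version.) A different notion of adaptivity, for GR(1) games and based on randomization, is studied by Krishna, Mallik, and Suman~\cite{KMS26}.

Letting the system propose the moves of the environment is a known device. Chatterjee, Horn, and L\"oding~\cite{CHL10} use it to solve obliging games, and Hausmann and Piterman~\cite{HP24} let the system propose entire plays. Closest to our winning condition is the reduction of CTL$^*$ synthesis to LTL synthesis by Bloem, Schewe, and Khalimov~\cite{BSK17}, in which additional outputs point along the paths that witness existential subformulas. Games in which one player proposes and the other may deviate also appear in the study of subgame perfect equilibria~\cite{BRB21,BRRB24}. The modified lexicographic order is the Kleene--Brouwer order~\cite{Kec95}. Our contribution is to notice that summaries are minima in this order, so that one proposal per step suffices and one type of game solves the whole problem.

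\section{Preliminaries}\label{sec:prelim}

This section fixes notation and states the three results that we use without proof.

\paragraph{Robust Linear Temporal Logic.}
An rLTL formula $\varphi$ over a set $\mathcal{P}$ of propositions assigns to each word $\alpha\in(2^{\mathcal{P}})^\omega$ a value $\Val(\alpha,\varphi)$ in the chain
\[\B=\{0000<0001<0011<0111<1111\}.\]
For example, the value of $\boxdot a$ (``always $a$'') is $1111$ if $a$ holds at all positions. Failing that, it is $0111$ if $a$ holds at almost all positions, $0011$ if it holds at infinitely many, $0001$ if it holds at some, and $0000$ otherwise. The full semantics can be found in~\cite{TN16} and enters our proof only through Proposition~\ref{prop:dpa}. We write $|\varphi|$ for the number of subformulas of $\varphi$ and assume that every proposition in $\mathcal{P}$ occurs in $\varphi$.

\paragraph{rLTL Games.}
An \emph{arena} is a finite directed graph $(V,E)$ without dead ends whose vertices are partitioned into the sets $V_0$ of Player~0 and $V_1$ of Player~1. A \emph{play} is an infinite path, and a \emph{play prefix} is a nonempty finite path. Both may start at any vertex. An \emph{rLTL game} $\G$ consists of an arena, a labelling $\lambda\colon V\to 2^{\mathcal{P}}$, and a formula $\varphi$. The value of a play $\rho$ is $\Val(\rho)=\Val(\lambda(\rho),\varphi)$.

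\paragraph{Strategies.}
A \emph{strategy} $\sigma$ for Player~$i$ selects a successor for each play prefix ending in $V_i$. For a play prefix $\p=v_0\cdots v_n$, a \emph{$(\sigma,\p)$-play} is a play $v_0v_1\cdots$ extending $\p$ such that $v_{j+1}=\sigma(v_0\cdots v_j)$ whenever $j\ge n$ and $v_j\in V_i$. The prefix $\p$ itself need not respect $\sigma$. A strategy $\sigma$ for Player~0 \emph{enforces} $b\in\B$ from $\p$ if all $(\sigma,\p)$-plays have value at least $b$. For Player~1, replace ``at least'' by ``at most''.

A strategy has \emph{memory size} $m$ if it is computed by a machine with $m$ states that updates its state on every traversed edge and chooses moves based on its state and the current vertex. It is \emph{memoryless} if $m=1$. (A machine that reads vertices instead of edges needs at most a factor $|V|$ more states.)

\paragraph{Automata and Parity Games.}
A sequence of colors satisfies the \emph{parity condition} if the least color occurring infinitely often is even. A nondeterministic B\"uchi automaton with $m$ states can be turned into an equivalent deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ colors~\cite{Pit07}. Applying this to the exponential-size automata for rLTL of~\cite{TN16} gives the following.

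\begin{proposition}[\cite{TN16,Pit07}]\label{prop:dpa}
For every rLTL formula $\varphi$ and $b\in\B$, one can compute in time $\dexp$ a deterministic parity automaton with $\dexp$ states and $2^{O(|\varphi|)}$ colors that recognizes $\{\alpha\mid\Val(\alpha,\varphi)\ge b\}$.
\end{proposition}

\begin{proposition}[\cite{EJ91,CJKLS17}]\label{prop:parity}
In a parity game with $n$ vertices and $k$ colors, the winning regions of the two players partition the vertices, and each player has a memoryless strategy that wins from all of their region. The regions and strategies can be computed in time polynomial in $n+2^k$.
\end{proposition}

Determinizing, forming the product with the arena, and applying Proposition~\ref{prop:parity} is the standard way to solve $\omega$-regular games.

\begin{proposition}[\cite{Pit07,EJ91,CJKLS17}]\label{prop:regular}
Consider a game with $n$ vertices in which the plays lost by Player~0 are those accepted by a given nondeterministic B\"uchi automaton with $m$ states that reads the edges of the play. In time $n^{O(1)}\cdot 2^{O(m\log m)}$, one can compute the winning region of Player~0 and a strategy with memory size $2^{O(m\log m)}$ that wins from all of it.
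\end{proposition}

\section{Adaptive Strategies}\label{sec:adaptive}

We first recall adaptive strategies and their construction from~\cite{NNZ22}. The product game built along the way is the setting for the main proof.

\subsection{Definitions}

Let $\val(\p)$ be the largest value that Player~0 can enforce from the play prefix $\p$.

\begin{definition}
A strategy for Player~0 is \emph{adaptive} if it enforces $\val(\p)$ from every play prefix $\p$.
\end{definition}

\begin{remark}\label{rem:monotone}
Let $\sigma$ be adaptive and let $\p'$ extend $\p$ according to $\sigma$. Then every $(\sigma,\p')$-play is a $(\sigma,\p)$-play, so $\sigma$ enforces $\val(\p)$ from $\p'$. Hence $\val(\p')\ge\val(\p)$.
\end{remark}

\subsection{Computing Adaptive Strategies}\label{sec:product}

Fix an rLTL game $\G$ with arena $(V,E)$, labelling $\lambda$, and formula $\varphi$.

\paragraph{Step 1.}
Take the five automata of Proposition~\ref{prop:dpa}, one for each $b\in\B$, and let $k=2^{O(|\varphi|)}$ bound their numbers of colors. Let $Q$, $q_I$, and $\delta$ be the state set, initial state, and transition function of their product. We define a game $\G'$ on pairs $(u,q)\in V\times Q$. The pair $(u,q)$ belongs to the owner of $u$ and has an edge to $(v,\delta(q,\lambda(u)))$ for each $(u,v)\in E$. We keep only the pairs reachable from $I=V\times\{q_I\}$ and call the resulting arena $(V',E')$. The coloring $\Omega^b$ gives $(u,q)$ the color of the $b$-component of $q$. The value $\Val(\rho)$ of a play of $\G'$ is the largest $b$ such that $\rho$ satisfies the parity condition under $\Omega^b$. All our definitions refer only to the arena and to values of plays, so they apply to $\G'$ as well.

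The plays of $\G$ are in a value-preserving bijection with the plays of $\G'$ that start in $I$, and we identify the two. Every play of $\G'$ is a suffix of such a play, and parity conditions ignore finite prefixes. Hence, for all plays $\rho$ of $\G'$,
\begin{equation}\label{eq:parity}
\Val(\rho)\ge b\quad\Longleftrightarrow\quad\rho\text{ satisfies the parity condition under }\Omega^b .
\end{equation}
In particular, values in $\G'$ are \emph{prefix-independent}: plays with a common suffix have the same value.

\paragraph{Step 2.}
For each $b$, compute Player~0's winning region $W^b$ for $\Omega^b$ and a memoryless strategy $\sigma^b$ that wins from all of $W^b$. Let $\p$ be a play prefix of $\G'$ ending in $v$. By~\eqref{eq:parity} and Proposition~\ref{prop:parity}, Player~0 can enforce $b$ from $\p$ if $v\in W^b$, and otherwise Player~1 can force a value below $b$. Thus
\[\val(\p)=\val(v)=\max\{b\mid v\in W^b\},\]
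and Player~1 can enforce $b$ from $\p$ if and only if $b\ge\val(\p)$.

\paragraph{Step 3.}
Define the memoryless strategy $\sad(v)=\sigma^{\val(v)}(v)$. Neither a move of Player~1 nor a move of $\sigma^b$ leaves $W^b$. So, along a $(\sad,\p)$-play, $\val$ never decreases after $\p$ and eventually settles at some $c\ge\val(\p)$. From then on the play follows $\sigma^c$ inside $W^c$, so its value is at least $c$. Therefore $\sad$ is adaptive in $\G'$.

\begin{remark}\label{rem:transfer}
What a strategy enforces from $\p$ depends only on its moves at $\p$ and at extensions of $\p$. Hence the adaptive strategies of $\G$ are exactly the restrictions of the adaptive strategies of $\G'$ to play prefixes starting in $I$. To extend one from $\G$ to $\G'$, use $\sad$ on all other play prefixes.
\end{remark}

In $\G$, the strategy $\sad$ can be implemented with memory $Q$. Since the complement of a parity condition is a parity condition, the same argument works for Player~1 after exchanging the players and reversing the order on $\B$. This proves the first result of~\cite{NNZ22}.

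\begin{theorem}\label{thm:adaptive}
In every rLTL game with vertex set $V$ and formula $\varphi$, each player has an adaptive strategy with memory size $\dexp$, and such a strategy can be computed in time $|V|^{O(1)}\cdot\dexp$.
\end{theorem}

\section{Strongly Adaptive Strategies}\label{sec:strong}

We now recall how adaptive strategies are ranked, look at an example, and prove the main theorem.

\subsection{Bad Moves}

The step from $\p$ to $\p v$ is a \emph{bad move} (of Player~1) if she can enforce some value from $\p$ that she cannot enforce from $\p v$. By Step~2 above, this happens exactly when $\val(\p v)>\val(\p)$. So, by Remark~\ref{rem:monotone}, against an adaptive strategy $\val$ increases at bad moves and is constant in between.

\subsection{Definitions}

A \emph{summary} is a nonempty, strictly increasing sequence of truth values. There are $31$ of them, and we identify each with its set of entries. Summaries are compared in the lexicographic order $\le_\lex$, in which a proper prefix is smaller than its extensions. (In~\cite{NNZ22}, summaries are padded to length five with a least symbol $\bot$, which gives the same order.)

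Let $\sigma$ be adaptive and let $\rho$ be a $(\sigma,\p)$-play. The summary $\smry(\sigma,\p,\rho)$ lists the best value that $\sigma$ enforces from $\p$, followed by the best value it enforces after each later bad move in $\rho$. In $\G'$, for $\rho=v_0v_1\cdots$ and $\p=v_0\cdots v_i$, this just says that
\begin{equation}\label{eq:set}
\smry(\sigma,\p,\rho)=S_i(\rho),\qquad\text{where }S_i(\rho)=\{\val(v_j)\mid j\ge i\}.
\end{equation}
The play $\rho$ is \emph{uncovered} if its summary is not a proper prefix of the summary of another $(\sigma,\p)$-play. The summary of the strategy is
\[\smry(\sigma,\p)=\min\nolimits_{\le_\lex}\{\smry(\sigma,\p,\rho)\mid\rho\text{ is an uncovered }(\sigma,\p)\text{-play}\}.\]
Let $\opt(\p)$ be the $\le_\lex$-maximum of $\smry(\sigma,\p)$ over all adaptive strategies $\sigma$.

\begin{definition}
An adaptive strategy $\sigma$ is \emph{strongly adaptive} if $\smry(\sigma,\p)=\opt(\p)$ for every play prefix $\p$.
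\end{definition}

\subsection{Existence of Strongly Adaptive Strategies}

The optimal summaries from different play prefixes may be incompatible. In an example from~\cite{NNZ22}, Player~0 would have to wait forever for a bad move. The game in Figure~\ref{fig:example}, with formula $\boxdot a$, shows another obstacle.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,thick,
  zero/.style={draw,circle,minimum size=7mm,inner sep=0pt},
  one/.style={draw,rectangle,minimum size=7mm,inner sep=0pt}]
\node[one] (v) at (0,0) {$v$};
\node[zero] (u) at (2,1.7) {$u$};
\node[one] (x) at (4,1.7) {$x$};
\node[one] (y) at (2,-1.2) {$y$};
\node[one] (t0) at (2,0) {$t_0$};
\node[one,fill=black!15] (t1) at (4,0) {$t_1$};
\node[one,fill=black!15] (t2) at (6,1.7) {$t_2$};
\node[one] (z) at (8,1.7) {$z$};
\node[one,fill=black!15] (t3) at (6,-1.2) {$t_3$};
\path[->] (v) edge (u) edge (t0) edge (y);
\path[->] (u) edge (x) edge (t1);
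\path[->] (x) edge (t1) edge (t2);
\path[->] (y) edge (t1) edge (t3);
\path[->] (t1) edge (t0);
\path[->] (t0) edge[loop above] ();
\path[->] (t2) edge[bend left=20] (z);
\path[->] (z) edge[bend left=20] (t2);
\path[->] (t3) edge[loop right] ();
\end{tikzpicture}
\caption{Player~0 owns only $u$. The proposition $a$ holds at the shaded vertices.}
\label{fig:example}
\end{figure}

A play from $v$ has value $0000$, $0001$, $0011$, or $0111$ according to whether the first $t$-vertex it visits is $t_0$, $t_1$, $t_2$, or $t_3$. We have $\val(v)=0000$ and $\val(vu)=\val(vux)=\val(vy)=0001$, and every strategy is adaptive. If Player~0 moves from $vu$ to $x$, then the uncovered plays from $v$ are those through $t_2$ and $t_3$. If he moves to $t_1$, then only the play through $t_3$ is uncovered. This gives the following summaries.
\[
\begin{array}{c@{\qquad}c@{\qquad}c}
\sigma(vu) & \smry(\sigma,v) & \smry(\sigma,vu)\\ \hline
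x & (0000,0001,0011) & (0001,0011)\\
t_1 & (0000,0001,0111) & (0001)
\end{array}
\]
Only the second choice is optimal from $v$, and only the first from $vu$. So no strategy is strongly adaptive.

\begin{remark}
The characterization in \cite[Lemma~2]{NNZ22} fails on this game. As $\opt(v)=(0000,0001,0111)$, it asserts the existence of a strategy with the ``evading'' property: no play from $v$ without bad moves visits a vertex from which a bad move leads to the optimal summary $(0001,0011)$. But $v$ itself is such a vertex, and $vt_0^\omega$ has no bad move. The reason is that Player~0 gains at $v$ by settling for a shorter summary at $u$. The theorem is not affected, as the proof below shows.
\end{remark}

\subsection{Computing Strongly Adaptive Strategies}

From now on we work in $\G'$. Let $\preceq$ be the total order on summaries that compares two of them at their first differing entry, as $\le_\lex$ does, but makes a proper prefix \emph{larger} than its extensions.

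A \emph{proposal function} $\pi$ selects a successor for every play prefix, no matter who owns its last vertex. Its restriction to the play prefixes ending in $V'_0$ is a strategy for Player~0, and we say that $\pi$ \emph{extends} this strategy. We write $\pi[\p]$ for the play that starts with $\p$ and then follows $\pi$ forever. The first lemma is the key observation.

\begin{lemma}\label{lem:min}
Let $\sigma$ be adaptive.
\begin{enumerate}
\item For every $\p$, the summary $\smry(\sigma,\p)$ is the $\preceq$-minimum of $\smry(\sigma,\p,\rho)$ over all $(\sigma,\p)$-plays $\rho$.
\item There is a proposal function $\pi$ extending $\sigma$ such that, for every $\p$, the play $\pi[\p]$ attains this minimum.
\end{enumerate}
\end{lemma}

The second lemma shows that only finitely many optimal summaries have to be computed.

\begin{lemma}\label{lem:history}
If the play prefix $\p$ of $\G'$ ends in $v$, then $\opt(\p)=\opt(v)$.
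\end{lemma}

A \emph{prescription} is a partial function $f$ from play prefixes to summaries. A strategy $\sigma$ \emph{meets} $f$ if it is adaptive and $\smry(\sigma,\p)=f(\p)$ wherever $f$ is defined. We need two kinds of prescriptions:
\begin{itemize}
\item For $v\in V'$ and a summary $s$, the prescription $f_{v,s}$ maps the one-vertex prefix $v$ to $s$ and is undefined elsewhere.
\item The prescription $f_\opt$ maps $v_0\cdots v_i$ to $\opt(v_i)$ if $v_0\in I$ and is undefined elsewhere.
\end{itemize}

Meeting a prescription amounts to winning the following game. In each round, Player~0 proposes a successor of the current vertex, and Player~1 moves to any successor she likes. She may overrule him even at his own vertices, which is how play prefixes that do not respect his strategy arise.

\begin{definition}
The \emph{proposal game} $\Hg(f)$ has Player~0 vertices $V'$, Player~1 vertices $E'$, and edges $u\to(u,w)\to v$ for all $(u,w),(u,v)\in E'$. A play from $V'$ has the form
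\[v_0\,(v_0,w_0)\,v_1\,(v_1,w_1)\cdots,\]
and its \emph{trace} is the play $\rho=v_0v_1\cdots$ of $\G'$. An index $i$ is \emph{legal} if $v_{j+1}=w_j$ for all $j\ge i$ with $v_j\in V'_0$. It is \emph{obedient} if $v_{j+1}=w_j$ for all $j\ge i$. Player~0 wins if every legal index $i$ satisfies both of the following.
\begin{description}
\item[(W1)] $\Val(\rho)\ge\val(v_i)$.
\item[(W2)] If $f(v_0\cdots v_i)$ is defined, then $S_i(\rho)\succeq f(v_0\cdots v_i)$, with equality if $i$ is obedient.
\end{description}
\end{definition}

Player~0 can recompute his earlier proposals from the trace, so we regard his strategies in $\Hg(f)$ as proposal functions. We say that a proposal function \emph{wins} $\Hg(f)$ if it wins from every vertex of $V'$.

\begin{lemma}\label{lem:game}
A strategy $\sigma$ meets a prescription $f$ if and only if some proposal function extending $\sigma$ wins $\Hg(f)$.
\end{lemma}

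Although $\G'$ is large, the winning condition is checked by a small automaton. Recall that $k=2^{O(|\varphi|)}$ bounds the number of colors.

\begin{lemma}\label{lem:automaton}
For $f=f_{v,s}$ and for $f=f_\opt$, the plays from $V'$ that Player~0 loses in $\Hg(f)$ are recognized by a nondeterministic B\"uchi automaton with $O(k)$ states that reads edges. Given $\val$ on $V'$ (and, for $f_\opt$, also $\opt$ on $V'$), it can be built in time polynomial in $|V'|+k$.
\end{lemma}

After computing $\G'$ and $\val$ as in Section~\ref{sec:product}, the algorithm has two steps.
\begin{enumerate}
\item Solve $\Hg(f_{v,s})$ for every $v\in V'$ and every summary $s$. By Lemma~\ref{lem:game}, Player~0 wins if and only if some adaptive strategy has summary $s$ from $v$. So $\opt(v)$ is the $\le_\lex$-largest $s$ for which he wins.
\item Solve $\Hg(f_\opt)$. By Remark~\ref{rem:transfer} and Lemma~\ref{lem:history}, the strongly adaptive strategies of $\G$ are exactly the restrictions to $\G$ of the strategies that meet $f_\opt$. By Lemma~\ref{lem:game}, there is one if and only if Player~0 wins $\Hg(f_\opt)$, and then his proposals at his own vertices form one.
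\end{enumerate}

We solve $31\,|V'|+1$ games with $|V'|+|E'|$ vertices each. By Lemma~\ref{lem:automaton} and Proposition~\ref{prop:regular}, this takes time $|V'|^{O(1)}\cdot 2^{O(k\log k)}$ and yields a winning strategy, if there is one, with memory size $2^{O(k\log k)}$. To play it in $\G$, we store its memory state together with the current state in $Q$. Whenever an edge is traversed, we recompute the proposal and perform the two memory updates of that round. Since $|V'|\le|V|\cdot|Q|$, and both $|Q|$ and $2^{O(k\log k)}$ are bounded by $\dexp$, we have proved the main theorem.

\begin{theorem}\label{thm:main}
For an rLTL game with vertex set $V$ and formula $\varphi$, the existence of a strongly adaptive strategy for Player~0 is decidable in time $|V|^{O(1)}\cdot\dexp$. If one exists, then one with memory size $\dexp$ can be computed within the same time.
\end{theorem}

As for Theorem~\ref{thm:adaptive}, exchanging the players and reversing the order on $\B$ gives the same result for Player~1.

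\section{Conclusion}

We have shown that the main theorem of~\cite{NNZ22} follows from classical $\omega$-regular game solving once summaries are recognized as minima in the right order. The logic enters only through Proposition~\ref{prop:dpa}. We have not tried to economize on memory: on top of the product $\G'$, our strategies use $2^{O(k\log k)}$ states, whereas the obliging games in~\cite{NNZ22} need $O(k)$ each. A deterministic automaton tailored to (W1) and (W2) might close this gap.

\appendix

\section{Proof of Lemma~\ref{lem:min}}

\begin{proof}
For the first claim, let $s$ be the $\preceq$-least summary of a $(\sigma,\p)$-play. Proper extensions of $s$ are $\prec s$, so $s$ is the summary of an uncovered play. If $t\ne s$ is also the summary of an uncovered play, then neither is a prefix of the other. The two orders agree on such pairs, so $s<_\lex t$. Hence $s=\smry(\sigma,\p)$.

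For the second claim, call a $(\sigma,\p)$-play \emph{minimal from $\p$} if it attains the minimum. Suppose that $\rho$ is minimal from $\p$ and begins with $\p v$. Then every $(\sigma,\p v)$-play is a $(\sigma,\p)$-play. Its summary from $\p$ arises from its summary from $\p v$ by an operation that does not depend on the play: do nothing if $\val(\p v)=\val(\p)$, and put $\val(\p)$ in front otherwise. Both operations preserve $\prec$. So a play that beats $\rho$ from $\p v$ would also beat it from $\p$, which shows that $\rho$ is minimal from $\p v$.

We can therefore choose, by induction on the length of $\p$, a play $\rho_\p$ that is minimal from $\p$, in such a way that $\rho_{\p v}=\rho_\p$ whenever $\rho_\p$ begins with $\p v$. Let $\pi(\p)$ be the vertex that follows $\p$ in $\rho_\p$. Then $\pi$ extends $\sigma$, and $\pi[\p]=\rho_\p$ for every~$\p$.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:history}}

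\begin{proof}
Let $\p$ and $\p'$ end in the same vertex, and let $\sigma$ be adaptive. By symmetry, it suffices to find an adaptive $\sigma'$ with $\smry(\sigma',\p')=\smry(\sigma,\p)$. Put $\sigma'(\p'x)=\sigma(\p x)$ for all possibly empty continuations $x$, and let $\sigma'$ agree with $\sigma$ elsewhere. By prefix-independence, $\sigma'$ enforces $\val(\p'x)=\val(\p x)$ from each $\p'x$.

Now let $\rr$ be a play prefix that does not begin with $\p'$, and let $\rho$ be a $(\sigma',\rr)$-play. If $\rho$ does not begin with $\p'$, then it is a $(\sigma,\rr)$-play, so $\Val(\rho)\ge\val(\rr)$. Otherwise, $\p'$ extends $\rr$ according to $\sigma$, and $\Val(\rho)\ge\val(\p')\ge\val(\rr)$ by Remark~\ref{rem:monotone}. Thus $\sigma'$ is adaptive. Finally, the $(\sigma',\p')$-plays and the $(\sigma,\p)$-plays have the same continuations, and hence the same summaries by~\eqref{eq:set}.\qed
\end{proof}

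\section{Proof of Lemma~\ref{lem:game}}

\begin{proof}
Let $\pi$ be a proposal function extending $\sigma$. Every play $\rho=v_0v_1\cdots$ of $\G'$ is the trace of exactly one play of $\Hg(f)$ from $V'$ that is consistent with $\pi$. In that play, with $\p=v_0\cdots v_i$, the index $i$ is legal if and only if $\rho$ is a $(\sigma,\p)$-play, and it is obedient if and only if $\rho=\pi[\p]$.

Hence $\pi$ guarantees (W1) if and only if $\sigma$ is adaptive. In that case, by~\eqref{eq:set}, $\pi$ guarantees (W2) if and only if, for every $\p$ in the domain of $f$,
\[\smry(\sigma,\p,\rho)\succeq f(\p)\text{ for all $(\sigma,\p)$-plays $\rho$}\quad\text{and}\quad\smry(\sigma,\p,\pi[\p])=f(\p).\]
If this holds, then $f(\p)$ is the $\preceq$-minimum, so $\sigma$ meets $f$ by the first part of Lemma~\ref{lem:min}. Conversely, if $\sigma$ meets $f$, then this holds for the proposal function given by the second part.\qed
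\end{proof}

\section{Proof of Lemma~\ref{lem:automaton}}

\begin{proof}
The automaton looks for a legal index at which (W1) or (W2) fails. At first it waits in non-accepting states and remembers two bits: whether it is in round $0$, and whether $v_0\in I$. Together with $v_i$, these determine $f(v_0\cdots v_i)$. In some round $i$ of its choice, it stores $b=\val(v_i)$ and, if defined, $t=f(v_0\cdots v_i)$. From then on it blocks on every edge $(u,w)\to v$ with $u\in V'_0$ and $v\ne w$, so the run survives only if $i$ is legal. It also chooses which condition to refute.

To refute (W1), it eventually guesses an odd color $c$. It then blocks on all smaller colors of $\Omega^b$ and visits an accepting state whenever it sees $c$. By~\eqref{eq:parity}, this can succeed if and only if $\Val(\rho)<b$.

To refute (W2), which it may try only if $t$ is defined, it maintains the set $S$ of values $\val(v_j)$ seen for $j\ge i$, and a flag that is raised once $v_{j+1}\ne w_j$ for some $j\ge i$. A state is accepting if $S\prec t$, or if the flag is down and $S\ne t$. Eventually $S=S_i(\rho)$ and the flag no longer changes, and it stays down forever exactly if $i$ is obedient. So the run is accepting if and only if $i$ is legal and (W2) fails at $i$.

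Apart from $c$, all stored data range over a set of constant size. Hence there are $O(k)$ states, and the transitions can be read off from $\G'$, $\val$, and $f$.\qed
\end{proof}

\end{document}
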